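# ON THE SPLITTING OF THE SET OF FEASIBLE SOLUTIONS OF RANDOM NONNEGATIVE MATRIX FACTORIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of feasible solutions (SFS) of a nonnegative rank-$s$ matrix represents all columns that occur in its nonnegative factorizations. We study its geometry for $s\to\infty$ and $D=XY^T\in\mathbb R^{k\times n}$, where $k\asymp n$ and $Cs\le n\le e^{cs}$. The entries of $X$ and $Y$ are independent. Their common density is bounded above and below on an interval $[0,M]$, and their mean is at most $M/2$; the uniform distribution is an example. With high probability the SFS splits at $n\asymp s^2$. Above this order it has exactly $s$ connected components, each with a diameter of order $s^2/n$. Given any one factorization, linear programming then determines the components up to an error $O(s^4/n^2)$. Below this order all true columns lie in one component. A second transition occurs at $n=s^{3/2}$, up to a logarithmic factor. There the fraction of rays from the origin that meet the SFS drops from almost one to an exponentially small number.

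**Key words.** Nonnegative matrix factorization, set of feasible solutions, rotational ambiguity, random matrices, linear programming.

## 1. Introduction.

Let $D\in\mathbb R^{k\times n}$ be a positive matrix of rank $s$. A nonnegative matrix factorization (NMF) of $D$ is here an exact factorization $D=X'Y'^T$ with nonnegative $X'\in\mathbb R^{k\times s}$ and $Y'\in\mathbb R^{n\times s}$. Let $v>0$ be the first right singular vector of $D$, and let $V_2$ contain the next $s-1$ right singular vectors. A vector $y$ in the row space of $D$ with $v^Ty>0$ is represented, up to scaling, by the point
$$\alpha(y)=\frac{V_2^Ty}{v^Ty}\in\mathbb R^{s-1}.$$
The *set of feasible solutions* (SFS) is
$$\mathcal M=\{\alpha(y):\ y\text{ is a column of }Y'\text{ in some NMF of }D\}.$$

This set originates in chemometrics [4, 14]. Neymeyr and Sawall [18] proved that it is compact, that it omits the origin, and that its intersection with a ray from the origin is a possibly empty segment. Their rank-three examples show two typical shapes. Either there are three isolated subsets, one for each chemical species, or these have merged into a ring. In the first case each species can be identified up to a bounded error. In the second case the profile of one species can be deformed into that of another through feasible profiles.

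Much less is known for large rank. Mond, Smith and van Straten [16] study the topology of the space of factorizations and describe it completely when the associated polytopes are planar. Deciding whether $\mathcal M$ is empty is NP-hard [20], and the algorithm in [1] needs $(kn)^{O(s^2)}$ operations. Ray casting [19] relies on nonconvex optimization, and sampling [13] gives inner approximations. The uniqueness criteria in [7, 9, 11] require zeros in the factors. For random factors, fixed rank and $n\to\infty$ are considered in [12], and a heuristic count of constraints for sparse factors is given in [8]. Stability bounds are known for estimators based on volume minimization [2, 6], and about $s^2\log s$ uniform samples suffice to learn a simplex in total variation [17]. These results do not give the size or the components of the SFS.

### 1.1. Aim and organization of this paper.

We ask how many data are needed before the SFS of a typical matrix separates into $s$ subsets, how large these subsets are, and how they can be computed. For random positive factors we determine the first two quantities up to constant factors. In the separated regime we obtain linear programs of polynomial size with a proved error bound.

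The underlying effect is that the components of a factorization can trade their freedom. An average column can move only by $O(s/n)$, but a single column can collect the freedom of all the others and move by order $s^2/n$. The SFS records this extreme case.

Sec. 2 states the results and Sec. 3 introduces coordinates. Sec. 4 proves the outer bounds by a quantitative form of the scattering argument of Huang, Sidiropoulos and Swami [9]. Sec. 5 contains the main construction. Secs. 6–8 prove the three theorems.

## 2. A random model problem.

Fix $K\ge1$ and a probability density on $[0,M]$ with values in $[1/K,K]$. We normalize its mean to $1$ and assume $M\ge2$. The entries of $X\in\mathbb R^{k\times s}$ and $Y\in\mathbb R^{n\times s}$ are drawn independently from this density, and $D=XY^T$. Throughout,
$$n/K\le k\le Kn,\qquad C_0s\le n\le e^{c_0s},\tag{2.1}$$
with $C_0$ sufficiently large and $c_0$ sufficiently small.

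The letters $c,C$ denote positive constants that depend only on the density and on $K$; they may change from line to line. *With high probability* (w.h.p.) means with probability tending to $1$ as $s\to\infty$, uniformly in the range (2.1). The columns of $X,Y$ are $x_j,y_j$, and $\alpha_j=\alpha(y_j)$ are the true points of the SFS.

**THEOREM 2.1 (Splitting).** *In this model the following holds w.h.p.*

1. *If $n\ge Cs^2$, then $\mathcal M$ has exactly $s$ connected components $\mathcal M_j\ni\alpha_j$, and*
$$c\,\frac{s^2}{n}\le\operatorname{diam}\mathcal M_j\le C\,\frac{s^2}{n},\qquad j=1,\dots,s.$$
*Every NMF has one point in each component. The distances of these points from $\alpha_1,\dots,\alpha_s$ add up to at most $Cs^2/n$. The space of all NMFs modulo scaling and permutation is contractible.*
2. *If $n\le cs^2$, then $\mathcal M$ contains every segment $[\alpha_i,\alpha_j]$.*

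For an NMF $D=X'Y'^T$ consider the linearized constraints
$$\mathcal P=\{E\in\mathbb R^{s\times s}:\ \operatorname{diag}E=0,\ X'(I+E)\ge0,\ Y'(I-E^T)\ge0\}$$
and, with the unit vectors $e_j$, the sets
$$\mathcal L_j=\{\alpha(Y'(I-E^T)e_j):\ E\in\mathcal P\}.$$
Up to diagonal matrices, the tangent cone of $\mathcal P$ at $0$ is the cone of infinitesimal motions of Krone and Kubjas [11]. Here all inequalities are kept, including the inactive ones.

**THEOREM 2.2 (Linear programming).** *In the same model let $n\ge Cs^2$. Then w.h.p. the following holds for every NMF $(X',Y')$. The sets $\mathcal L_j$ are convex polytopes. After renumbering, the Hausdorff distance between $\mathcal L_j$ and $\mathcal M_j$ is at most $C(s^2/n)^2$.*

Maximizing a linear function over $\mathcal L_j$ is a linear-fractional program with $s(s-1)$ variables and $s(k+n)$ inequalities, and so reduces to a linear program. Relative to $\operatorname{diam}\mathcal M_j$ the error is $O(s^2/n)$.

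**THEOREM 2.3 (Rays).** *In the same model let $\vartheta$ be the normalized surface measure of the directions $\theta\in S^{s-2}$ for which $\mathbb R_+\theta$ meets $\mathcal M$. Then w.h.p.*
$$\vartheta\le e^{-cs}\quad\text{if }n\ge Cs^{3/2},\qquad\qquad\vartheta\ge1-1/s\quad\text{if }n\le c\,(s/\log s)^{3/2}.$$

**REMARK 2.4.** By symmetry the theorems also hold for the SFS of the left factor. The assumption $M\ge2$ is needed in Theorem 2.1. For $M<2$ and $c_0$ small, all row means of $X$ and $Y$ exceed $M/2$ w.h.p. Reflecting each entry at its row mean then gives a second, distant NMF.

## 3. A coefficient based representation of the factorization problem.

We put
$$\delta=s/n,\qquad\beta=s^2/n,\qquad L=M+1.$$
The all-ones vector is $\mathbf 1$, the coordinates of a vector $b$ are $b(j)$, and $b_\pm$ are its positive and negative parts. A vector is *zero-sum* if $\mathbf 1^Tb=0$. We write $|b|$ for the Euclidean norm, $|b|_p$ for the $\ell_p$ norm, and
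$$\|b\|=|b|+|\mathbf 1^Tb|.$$

Almost surely $X$ and $Y$ have rank $s$. The NMFs of $D$ are then the pairs $(XA,YB)$ with
$$A^TB=I,\qquad XA\ge0,\qquad YB\ge0.$$
We call such a pair $(A,B)$ *admissible*.

For $P\in\mathbb R^{s\times s}$ let $|P|_1=\sum_{i,j}|P_{ij}|$ and $N(P)=\sum_j\|Pe_j\|$. Then
$$N(P)\le2|P|_1,\qquad N(PQ)\le N(P)N(Q),\qquad|P^TQ|_1\le N(P)N(Q).\tag{3.1}$$
The second inequality holds because each row of $Q$ has $\ell_1$ norm at most $N(Q)$. The third is the Cauchy–Schwarz inequality, applied to each entry.

We use standard concentration inequalities [5, 21] and the following two facts.

- *Chernoff bound.* A sum $S$ of independent $[0,1]$-valued variables satisfies $\mathbb P(S\ge x)\le2^{-x}$ for $x\ge6\,\mathbb ES$.
- *Net theorem* [3]. For each $p>0$ there is $C(p)$ with the following property. With probability at least $1-e^{-s}$, a sample of at least $C(p)s$ independent points from a distribution on $\mathbb R^s$ meets every half-space of probability at least $p$.

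**LEMMA 3.1.** *W.h.p. the following holds.*

1. *$|Xb|\asymp|Yb|\asymp\sqrt n\,\|b\|$ for all $b\in\mathbb R^s$.*
2. *All entries of $\sqrt n\,v$ lie in $[c,C]$, and $\sqrt n\,v=Y\pi$ with $c/s\le\pi(j)\le C/s$.*
3. *The map $b\mapsto\alpha(Yb)$ is $C$-Lipschitz with respect to $\|\cdot\|$ on each ball $\|b-e_j\|\le c$. For $i\ne j$ and $0\le t\le1$,*
$$|\alpha_i-\alpha_j|\ge c,\qquad|\alpha(y_i+ty_j)-\alpha_i|\ge ct.$$

*Proof.* The scalar product of $b$ with a row of $Y$ has second moment of order $\|b\|^2$ and subgaussian norm at most $C\|b\|$. So the first claim is the usual singular value estimate for independent subgaussian rows [21, Thm. 4.6.1].

By Hoeffding's inequality and (2.1), all entries of $D$ lie in $[s/2,M^2s]$, and all column means of $X$ and $Y$ are at least $1/2$. Let $v'>0$ be the first left singular vector. Since $v$ is a multiple of $D^Tv'$, its entries agree up to a constant factor. The same holds for $v'$, and hence for $\pi$, which is a multiple of $X^Tv'$. The first claim gives $\|\pi\|\asymp1$, and the second claim follows.

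Now $v^Ty_j\ge c\sqrt n$, which together with the first claim gives the Lipschitz bound. Finally, $|\alpha(y)-\alpha(y')|$ is at least the angle between $y$ and $y'$. The first claim bounds the two angles in question from below. □

## 4. Outer bounds for the SFS.

For a unit vector $b$ let $\rho(b)=\min_j|b-b(j)e_j|$ be its distance from the coordinate axes.

**LEMMA 4.1.** *W.h.p. every $b$ with $Xb\ge0$ or $Yb\ge0$ satisfies*
$$\mathbf 1^Tb\ge(1-C\delta)|b(j)|+c\,|b-b(j)e_j|\qquad\text{for all }j.\tag{4.1}$$
*If moreover $|b|=1$, then*
$$\mathbf 1^Tb\ge1-C\delta+c\,\rho(b).\tag{4.2}$$

*Proof.* We treat $Y$. Let $\xi$ be a row of $Y$ minus $\mathbf 1$. For a unit vector $w$ the variable $w^T\xi$ has mean zero, a fixed variance and a bounded fourth moment. Hence $\mathbb P(w^T\xi\le-c)\ge c$.

Fix $j$ and condition on $y_j$. Except with probability $e^{-cs}$, at least $C_1s/(2K)$ rows have $Y_{ij}\le C_1\delta$. For large $C_1$ the net theorem applies to the other coordinates of these rows. So, with $w=b-b(j)e_j$, one of these rows has $w^T\xi\le-c|w|$. If $b(j)\ge0$, this row gives
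$$0\le C_1\delta\,b(j)+\mathbf 1^Tw-c|w|,$$
which is (4.1). If $b(j)<0$, use the rows with $Y_{ij}\ge M-C_1\delta\ge2-C_1\delta$ instead. A union bound over $j$ proves (4.1).

Choose $j$ with $|b(j)|$ maximal, so that $|b(j)|\ge1-\rho(b)^2$. Then (4.1) implies (4.2) whenever $\rho(b)\le\tau$, where $\tau>0$ is a small constant.

For the remaining unit vectors we claim that there is $\kappa>0$, independent of $s$, with
$$\mathbb P(b^T\xi<-1-\kappa)\ge\kappa\qquad\text{if }\rho(b)>\tau.$$
The net theorem then gives $\mathbf 1^Tb>1+\kappa$, which completes the proof of (4.2).

Suppose that unit vectors $b_r$ violate the claim for $\kappa=1/r$. Sort their coordinates by decreasing modulus and pass to a coordinatewise limit $b\in\ell_2$. By the Lindeberg theorem, $b_r^T\xi$ converges in law to $\sum_jb(j)\xi(j)+g$. Here $g$ is an independent centered Gaussian with variance proportional to $1-|b|^2$. The limit is at least $-1$ almost surely, so $|b|=1$. Since the support of $\xi(j)$ contains $\pm1$, also $|b|_1\le1$. Thus $b=\pm e_1$, contradicting $\rho(b_r)>\tau$. □

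**THEOREM 4.2.** *W.h.p. every admissible pair $(A,B)$ has the following properties.*

1. *Each column $b$ of $A$ or $B$ satisfies $|b|_1\le(1+C\beta)|b|$.*
2. *If $\beta\le c$, then after permutation and scaling $A$ has unit diagonal and*
$$N(A-I)+N(B-I)\le C\beta.\tag{4.3}$$

*Proof.* Let $a_j,b_j$ be the columns of $A,B$ normalized to unit length, and let $\gamma_j=a_j^Tb_j\in(0,1]$. From $AB^T=I$ we obtain
$$s=\sum_j(\mathbf 1^Ta_j)(\mathbf 1^Tb_j)/\gamma_j.$$
By (4.2) we can write $\mathbf 1^Ta_j=1-C\delta+p_j$ and $\mathbf 1^Tb_j=1-C\delta+q_j$, with $p_j\ge c\rho(a_j)$ and $q_j\ge c\rho(b_j)$. As $C\delta\le1/2$, the $j$th summand is at least
$$1-2C\delta+\tfrac12(p_j+q_j)+\tfrac14(\gamma_j^{-1}-1).$$
Since $s\delta=\beta$, it follows that
$$\sum_j\Big(\rho(a_j)+\rho(b_j)+|\mathbf 1^Ta_j-1|+|\mathbf 1^Tb_j-1|+\gamma_j^{-1}-1\Big)\le C\beta.\tag{4.4}$$

Call $j$ *good* if its term in (4.4) is at most $1/10$. At most $C\beta$ indices are not good. For good $j$, the vectors $a_j$ and $b_j$ are close to the same signed unit vector. Different good indices belong to different axes, because $a_j^Tb_l=0$ for $j\ne l$. We permute the columns so that a good index $j$ belongs to $\pm e_j$.

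For good $l\ne j$, the equation $a_l^Tb_j=0$ gives $|b_j(l)|\le2\rho(a_l)$. The other at most $1+C\beta$ coordinates of $b_j$ have modulus at most $1$. This proves the first claim for $B$, and $A$ is treated in the same way.

If $\beta$ is small, all indices are good. The first claim and $\mathbf 1^Tb_j\ge1/2$ force $b_j(j)>0$, and likewise $a_j(j)>0$. The columns $a_j/a_j(j)$ and $a_j(j)b_j/\gamma_j$ then satisfy (4.3) by (4.4). □

## 5. A factorization with a large margin.

The smallest entry of a typical true column has order $1/n$. We construct another NMF in which a fixed fraction of the columns stay much further from zero. For $n\ge s^{3/2}$ their margin has order $s/n$.

Lifting a column of one factor perturbs columns of the other factor, and these must be repaired in turn. Each repair uses a fresh block of columns. The use of fresh blocks of decreasing size is borrowed from Kim and Roche's work on the binary perceptron [10]. The first lemma treats a single column. For a vector $f$ and $\omega>0$ let
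$$H(f,\omega)=\sum_i\big(1+f_+(i)/\omega\big)^{-2}.$$

**LEMMA 5.1.** *There is $c_1>0$ with the following property. Let $G$ have $h\ge2$ columns and independent entries with the given density. Let $f$ be a fixed vector with*
$$|f_-|^2\le c_1h\omega^2,\qquad H(f,\omega)\le c_1h.$$
*Then with probability at least $1-e^{-ch}$ there is a zero-sum vector $z$ with $f+Gz\ge0$ and $|z|_\infty\le C|f_-|/h$.*

*Proof.* We may assume $f_-\ne0$. Since $H$ increases with $\omega$, we may also assume $|f_-|^2=c_1h\omega^2$.

Let $g_1,\dots,g_r$, $r=\lfloor h/2\rfloor$, be the differences of disjoint pairs of columns of $G$. It suffices to find $t_l\in[-1,1]$ with $f/\omega+r^{-1/2}\sum t_lg_l\ge0$. By separation these exist if
$$\lambda^Tf/\omega+r^{-1/2}\sum_l|\lambda^Tg_l|\ge0\qquad\text{for all unit vectors }\lambda\ge0.\tag{5.1}$$
Put $\varphi(x)=\min(|x|,1)$. The Paley–Zygmund inequality gives $\mathbb E\varphi(\lambda^Tg_l)\ge c_2>0$. So (5.1) holds if
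$$\Phi:=\sup_\lambda\Big[-\lambda^Tf/\omega+r^{-1/2}\sum_l\big(\mathbb E\varphi(\lambda^Tg_l)-\varphi(\lambda^Tg_l)\big)\Big]\le c_2\sqrt r.$$

For independent random signs $\epsilon_l$, a bounded offset $\psi$ and bounded functions $\psi_l$, the contraction principle [15] states that
$$\mathbb E\sup_\lambda\Big[\psi(\lambda)+\sum\epsilon_l\varphi(\psi_l(\lambda))\Big]\le\mathbb E\sup_\lambda\Big[\psi(\lambda)+\sum\epsilon_l\psi_l(\lambda)\Big].$$
Symmetrization followed by contraction yields
$$\mathbb E\Phi\le\mathbb E\,|(2\zeta-f/\omega)_+|,\qquad\zeta=r^{-1/2}\sum\epsilon_lg_l.$$
The coordinates of $\zeta$ have bounded fourth moments. Hence $\mathbb E(2\zeta(i)-x)_+^2\le C(x_-^2+(1+x_+)^{-2})$ for real $x$. Therefore $\mathbb E\Phi\le C\sqrt{c_1h}\le c_2\sqrt r/2$ for small $c_1$.

Changing one $g_l$ changes $\Phi$ by at most $r^{-1/2}$. The bounded differences inequality finishes the proof. □

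**LEMMA 5.2.** *Let $0<\sigma\le s/n$. With probability at least $1-Cse^{-s}$, all zero-sum vectors $w$ with $|w|\le\sigma$ satisfy*
$$|Xw|_3^3\le C(n+s^{3/2})\sigma^3,\qquad|(x_j+Xw)_-|^2\le Cs\sigma^2\quad\text{whenever }w(j)=0.$$
*The same holds for $Y$.*

*Proof.* Both left-hand sides are convex in $w$. In each of the subspaces involved, the ball of radius $\sigma$ lies in the convex hull of $5^s$ vectors of length $2\sigma$. So it suffices to treat one such vector with failure probability $Ce^{-3s}$.

The function $X\mapsto|Xw|_3$ is convex and $2\sigma$-Lipschitz, and its mean is at most $Cn^{1/3}\sigma$. Talagrand's concentration inequality for convex functions gives the first bound.

The entry $p=(Xw)(i)$ has subgaussian norm at most $C\sigma$ and is independent of $X_{ij}$. The density bound gives
$$\mathbb E\exp\big(c(X_{ij}+p)_-^2/\sigma^2\big)\le1+K\,\mathbb E\big[|p|e^{cp^2/\sigma^2}\big]\le1+C\sigma.$$
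The product over all rows is at most $e^{Cs}$. Markov's inequality gives the second bound. □

**THEOREM 5.3.** *There is a constant $\varepsilon>0$ such that the following holds with*
$$m=\varepsilon\min(s/n,\ n^{-1/3}).$$
*Fix a set $J$ of at least $\lfloor s/3\rfloor$ indices and a subset $F\subset J$ with $|F|=\lfloor s/12\rfloor$. W.h.p. there is an admissible pair $(A^\circ,B^\circ)$ such that, with $X^\circ=XA^\circ$ and $Y^\circ=YB^\circ$:*

1. *The columns of $X^\circ$ and $Y^\circ$ with index in $F$ are at least $m$ in every entry.*
2. *The columns with index outside $J$ are those of $X$ and $Y$. All entries of $X^\circ-X$ and $Y^\circ-Y$ have modulus at most $1/4$.*
3. *The matrices $A^\circ-I$ and $B^\circ-I$ have zero-sum columns and Frobenius norm at most $1/2$. Moreover $N(A^\circ-I)+N(B^\circ-I)\le\beta$.*

*Proof.* In this proof $c$ and $C$ do not depend on $\varepsilon$. Put $\sigma_0=(nm^3/s)^{1/2}$. Then
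$$\varepsilon s^{2/3}\le nm\le\varepsilon s,\qquad\sigma_0\le m,\qquad(n+s^{3/2})\sigma_0\le2\varepsilon s.\tag{5.2}$$

*Step 1: The construction.* Let $t_*=\lfloor\frac14\log_2s\rfloor$ and $h_t=\lfloor2^{-t}s/12\rfloor$, so that $h_t\ge cs^{3/4}$ for $t\le t_*$. Put $S_0=R_0=F$. For $1\le t\le t_*$ choose pairwise disjoint blocks $S_t,R_t\subset J\setminus F$ of size $h_t$.

In round $t=0,\dots,t_*-1$, the *active vectors* $f$ are the current left columns in $S_t$ and the current right columns in $R_t$. In round $0$ we subtract $m\mathbf 1$ from them. Each round consists of two operations.

First, apply Lemma 5.1 to the active left vector of each $j\in S_t$, with $G=X(:,R_{t+1})$. Let $z_j$ be the resulting vector of least norm. For $j\in S_{t+1}$ put
$$z_j=-h_{t+1}^{-1}\sum_{l\in S_t}z_l,$$
so that the matrix of all $z_j$ has zero row and column sums. Add $Gz_j$ to left column $j$ for each $j\in S_t\cup S_{t+1}$. From each right column $l\in R_{t+1}$ subtract $\sum_jz_j(l)\cdot(\text{current right column }j)$. The product of the two factors is unchanged.

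Second, do the same with left and right, and with $S$ and $R$, interchanged.

A repaired column is never changed again. For $t\ge1$, the right columns in $S_t$ and the left columns in $R_t$ are never changed at all. Each matrix $G$ is independent of the vectors that it repairs.

Let $q_t$ be the sum of $|f_-|^2$ over the active vectors of round $t$. We have $|z_j|_\infty\le C|f_-|/h_t$ for the repaired columns. By the Cauchy–Schwarz inequality, every row of the matrix $(z_j)$, and every column with $j\in S_{t+1}$, has length at most $C\sqrt{q_t}/h_t$. The same holds in the second operation. So the active vectors of round $t+1$ have the form $x_j+Xw$ or $y_j+Yw$, where
$$\mathbf 1^Tw=0,\qquad w(j)=0,\qquad|w|\le C\sqrt{q_t}/h_t.\tag{5.3}$$

Only the second operation of round $0$ uses columns that were already modified, namely the left columns in $F$. By Step 2 and (5.2), the coefficient matrix of that modification has Frobenius norm at most $C\sqrt s\sigma_0\le1$. Its columns are zero-sum. Hence (5.3) also holds in this case.

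*Step 2: Round $0$.* By the Chernoff bound and (5.2), w.h.p. every active vector has at most $Cnm$ negative entries and satisfies $H(f,m)\le C\varepsilon s$. Thus
$$|f_-|^2\le Cnm^3=Cs\sigma_0^2\le C\varepsilon sm^2.$$
For small $\varepsilon$, Lemma 5.1 applies with $\omega=m$. It gives $|z_j|\le C\sigma_0$, and the bound in (5.3) is at most $C_2\sigma_0$ for a constant $C_2$. Define
$$\sigma_t=2^{-20(t-1)}C_2\sigma_0,\qquad t\ge1.$$
By (5.2),
$$2^{t/2}(n+s^{3/2})\sigma_t\le C\varepsilon h_t.\tag{5.4}$$

*Step 3: Later rounds.* Assume inductively that $|w|\le\sigma_t$ for the active vectors of round $t\ge1$. Write them as $f=x_j+p$ or $f=y_j+p$. Condition on all blocks of index below $t$, on $X(:,R_t)$ and on $Y(:,S_t)$. This fixes the perturbations $p$. The columns $x_j$, $j\in S_t$, and $y_j$, $j\in R_t$, remain independent with their original law.

We abandon the construction unless all perturbations satisfy
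$$|p|_1\le Cn\sigma_t,\qquad|p|_3^3\le C(n+s^{3/2})\sigma_t^3.\tag{5.5}$$
This decision depends only on the variables on which we conditioned. By Lemmas 3.1 and 5.2, w.h.p. it never stops the construction. By Lemma 5.2, w.h.p. all active vectors in all rounds also satisfy
$$|f_-|^2\le C_3s\sigma_t^2.\tag{5.6}$$

Take $\omega=C2^{t/2}\sigma_t$, so that (5.6) gives the first hypothesis of Lemma 5.1. By the density bound, (5.4) and (5.5), the conditional mean of $H(f,\omega)$ is at most
$$C(|p|_1+n\omega)\le C\varepsilon h_t.$$
So the second hypothesis holds, except with probability $e^{-ch_t}$.

The conditional mean of $|f_-|^2$ is at most $K|p|_3^3\le C\varepsilon h_t\sigma_t^2$. Apply the Chernoff bound to the $2h_t$ conditionally independent variables $\min(1,|f_-|^2/(C_3s\sigma_t^2))$. Together with (5.6) it gives
$$q_t\le C\varepsilon h_t^2\sigma_t^2,$$
except with probability $2^{-c\varepsilon h_t^2/s}\le2^{-c\varepsilon\sqrt s}$. By (5.3) the next coefficient vectors have length at most $C\sqrt\varepsilon\,\sigma_t$. For small $\varepsilon$ this is at most $\sigma_{t+1}$, which completes the induction. The failure probabilities of all columns and rounds add up to $o(1)$.

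*Step 4: Termination.* The left columns in $S_{t_*}$ and the right columns in $R_{t_*}$ are not repaired. By (5.5), the conditional probability that one of them has a negative entry is at most $Csn\sigma_{t_*}\le Cs^{-3}$. So w.h.p. the final factors are nonnegative, and the first claim holds.

Every column of $A^\circ-I$ and $B^\circ-I$ is zero-sum. Its length is at most $\max_tC2^{t/2}\sigma_t\le C\sigma_0$. Since $\sqrt s\,\sigma_0\le2\varepsilon$ and $s\sigma_0\le\varepsilon\beta$, the other claims follow for small $\varepsilon$. □

From now on $\varepsilon\le1/8$ is fixed. Let $\mathbf 1_F$ be the indicator vector of $F$ and $u=\mathbf 1_F/|F|$. By Hoeffding's inequality, w.h.p.
$$Xu,\ Yu\ge3/4,\qquad X^\circ u,\ Y^\circ u\ge1/2.\tag{5.7}$$
The next lemma allows us to spend the combined margin $m|F|$ on arbitrary columns.

**LEMMA 5.4.** *Let $\tilde X,\tilde Y$ have entries in $[-L,L]$ and satisfy $\tilde Xu,\tilde Yu\ge1/4$. Suppose that column $j$ of both matrices is at least $\mu\mathbf 1_F(j)-d(j)$ in every entry, where*
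$$0\le\mu\le\tfrac18,\qquad0\le d(j)\le L,\qquad|d|_1\le\frac{\mu|F|}{72L^2}.$$
*With $T=I+8ud^T$, the matrices $\tilde XTT^{-T}$ and $\tilde YT^{-T}T$ form a nonnegative factorization of $\tilde X\tilde Y^T$. Columns $j\notin F$ with $d(j)=0$ are unchanged.*

*Proof.* The product is preserved, and $T^{-T}=I-8du^T/(1+8u^Td)$.

Multiplying $\tilde X$ by $T$ adds $8d(j)\tilde Xu\ge d(j)$ to column $j$. The resulting entries have modulus at most $9L^2$. The factor $T^{-T}$ then changes only the columns in $F$, and by at most $72L^2|d|_1/|F|\le\mu$.

Multiplying $\tilde Y$ by $T^{-T}$ likewise changes only the columns in $F$, by at most $\mu$. Their mean remains at least $1/8$. The factor $T$ then adds at least $d(j)$ to column $j$. □

## 6. The connected components of the SFS.

**LEMMA 6.1.** *W.h.p. $\alpha(y_i+ty_j)\in\mathcal M$ for all $i\ne j$ and $0\le t\le\min(1,c\beta)$.*

*Proof.* Split the indices into three sets of size at least $\lfloor s/3\rfloor$ and apply Theorem 5.3 to each. Given $i,j$, choose a set $J$ that contains neither.

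In the corresponding NMF $(X^\circ,Y^\circ)$, replace $y_i$ by $y_i+ty_j$ and $x_j$ by $x_j-tx_i$. This preserves the product. Lemma 5.4 applies with $\mu=m$ and $d=tMe_j$, provided $t\le\min(1,csm)$. It leaves column $i$ unchanged. Finally, $sm\ge\varepsilon\min(\beta,\sqrt s)$. □

The equation $A^TB=I$ is not preserved by convex combinations. However, for pairs satisfying (4.3), the total error is only $O(\beta^2)$ by (3.1). The available margin has order $\beta$. The next lemma makes use of this comparison.

**LEMMA 6.2.** *There is $c_3>0$ such that the following holds w.h.p. for each fixed $R$, provided $\beta$ is small in terms of $R$. Let $0\le t\le1$, $XA\ge0$, $YB\ge0$ and*
$$N(A-I)+N(B-I)\le R\beta,\qquad|A^TB-I|_1\le c_3t\beta.$$
*Then there is an admissible pair $(\hat A,\hat B)$ with*
$$N(\hat A-A)+N(\hat B-B)\le C(R+1)t\beta.$$
*It depends continuously on $(A,B,t)$. It equals $(A,B)$ for $t=0$ and $(A^\circ,B^\circ)$ for $t=1$.*

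*Proof.* Here $m=\varepsilon\delta$. Put $A_t=(1-t)A+tA^\circ$ and $B_t=(1-t)B+tB^\circ$. Then
$$Z:=A_t^TB_t-I=(1-t)(A^TB-I)-t(1-t)(A-A^\circ)^T(B-B^\circ).$$
By (3.1),
$$|Z|_1\le c_3t\beta+t(R+1)^2\beta^2\le2c_3t\beta.$$
The Neumann series shows that $W=(I+Z)^{-1}-I$ satisfies $|W|_1\le4c_3t\beta$. The matrices $\tilde X=XA_t$ and $\tilde Y=YB_t(I+W)$ satisfy $\tilde X\tilde Y^T=D$.

From $B_t-I=Z-(A_t-I)^TB_t$ we obtain
$$|(B_t-I)e_j|_1\le|Z|_1+N(A_t-I)\,|B_te_j|\le C(R+1)\beta,\tag{6.1}$$
and similarly for $A_t$. So the entries of $\tilde X-X$, $YB_t-Y$ and $\tilde Y-Y$ have modulus at most $1/4$.

The matrices $XA_t$ and $YB_t$ are nonnegative, and their columns in $F$ are at least $tm$. We apply Lemma 5.4 with $\mu=tm$ and $d(j)=L|We_j|_1$. Its hypotheses hold for small $c_3$, by (5.7) and because $m|F|\ge\varepsilon\beta/13$. It gives the admissible pair
$$\hat A=A_tTT^{-T},\qquad\hat B=B_t(I+W)T^{-T}T.$$
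The distance bound follows from (3.1) and $|T-I|_1=8|d|_1\le Ct\beta$. All formulas are continuous, and $Z=0$ for $t\in\{0,1\}$. □

*Proof of Theorem 2.1.* If $n\le cs^2$ with $c$ small, Lemma 6.1 holds for all $t\in[0,1]$. Applied to $(i,j)$ and to $(j,i)$, it gives the whole segment $[\alpha_i,\alpha_j]$.

Now let $\beta$ be small. Let $\mathcal S$ be the set of admissible pairs for which $A$ has unit diagonal and $N(A-I)<1/2$. By Theorem 4.2, each NMF has a representative in $\mathcal S$ that satisfies (4.3). The representative is unique and depends continuously on the NMF, because the dominant coordinates fix the order of the columns and the diagonal fixes their scaling. So $\mathcal S$ is the space of NMFs modulo scaling and permutation.

Lemma 6.2 applies to each element of $\mathcal S$ and each $t\in[0,1]$. Rescaling $\hat A$ to unit diagonal gives a homotopy in $\mathcal S$ from the identity to a constant map. Thus $\mathcal S$ is contractible.

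Consequently the sets
$$\mathcal M_j=\{\alpha(YBe_j):(A,B)\in\mathcal S\}$$
are connected, and their union is $\mathcal M$. By (4.3) and Lemma 3.1,
$$\sum_j|\alpha(YBe_j)-\alpha_j|\le C\beta\qquad\text{on }\mathcal S.$$
Since $|\alpha_i-\alpha_j|\ge c$, the $\mathcal M_j$ are the components of $\mathcal M$, and their diameters are at most $C\beta$. Lemmas 6.1 and 3.1 give the lower bound $c\beta$. □

## 7. Approximation of the SFS by linear programming.

*Proof of Theorem 2.2.* Rescaling $(X',Y')$ conjugates $\mathcal P$ by a diagonal matrix and does not change the $\mathcal L_j$. So we may assume $X'=XA'$ and $Y'=YB'$ with $(A',B')\in\mathcal S$.

*Step 1: Each point of $\mathcal L_j$ is close to $\mathcal M_j$.* Let $E\in\mathcal P$ and $\nu=N(E)+N(E^T)$. Write
$$A=A'(I+E)=I+E+P,\qquad B=B'(I-E^T)=I-E^T+Q.$$
By (3.1) and (4.3), $N(P)+N(Q)\le C\beta(1+\nu)$. Applying (4.1) to the $j$th columns of $A$ and $B$ gives
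$$\mathbf 1^TEe_j\ge c|Ee_j|-C(\delta+\|Pe_j\|),\qquad-\mathbf 1^TE^Te_j\ge c|E^Te_j|-C(\delta+\|Qe_j\|).$$
The $2s$ left-hand sides add up to zero. Hence both $\sum_j(|Ee_j|+|E^Te_j|)$ and the sum of the moduli of the left-hand sides are at most $C\beta(1+\nu)$. Thus $\nu\le C\beta(1+\nu)$, and so $\nu\le C\beta$ for small $\beta$.

In particular $\mathcal P$ is bounded, and the denominator of $\alpha(YBe_j)$ is positive on $\mathcal P$. So $\mathcal L_j$ is a convex polytope.

Moreover $A^TB-I=-E^TE^T$, and (3.1) gives
$$|E^TE^T|_1\le N(E)N(E^T)\le C\beta^2.\tag{7.1}$$
Lemma 6.2 with $t=C\beta$ yields an admissible pair with $N(\hat B-B)\le C\beta^2$. By Lemma 3.1, $\alpha(YBe_j)$ lies within $C\beta^2$ of $\mathcal M_j$.

*Step 2: Each point of $\mathcal M_j$ is close to $\mathcal L_j$.* Let $(A,B)$ be admissible and satisfy (4.3). By (3.1), products, inverses and diagonal parts of matrices at $N$-distance $O(\beta)$ from $I$ are again of this kind. After a rescaling that preserves (4.3) up to the constant, we therefore have
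$$A=A'(I+E),\qquad\operatorname{diag}E=0,\qquad N(E)\le C\beta.$$
Also $I+E^T=B^{-1}B'$, so $N(E^T)\le C\beta$ and (7.1) holds. Furthermore,
$$X'(I+E)=XA,\qquad Y'(I-E^T)=YB(I-E^TE^T).\tag{7.2}$$

As in (6.1), the entries of $X'-X$, $Y'-Y$ and $YB-Y$ have modulus at most $1/4$. So $E$ satisfies the inequalities of $\mathcal P$ up to errors whose columnwise maxima add up to at most $C\beta^2$.

Let $E_0$ be this matrix for a given element of $\mathcal S$, and let $E_1$ be this matrix for $(A^\circ,B^\circ)$. Put $E_t=(1-t)E_0+tE_1$. Column $l$ of $X'(I+E_t)$ and of $Y'(I-E_t^T)$ is at least $\frac12tm\mathbf 1_F(l)-d(l)$, where $d\ge0$ and $|d|_1\le C\beta^2$ uniformly in $t$. Define
$$E=E_t+4(ud^T-du^T).$$
Its diagonal vanishes. In both factors, the first added term raises column $l$ by at least $d(l)$, by (5.7). The second lowers only the columns in $F$, by at most $4L|d|_1/|F|$. Therefore $E\in\mathcal P$ for $t=C\beta$ with $C$ large.

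For this choice $N(E^T-E_0^T)\le C\beta^2$. By (7.1), (7.2) and Lemma 3.1, the point of $\mathcal L_j$ defined by $E$ lies within $C\beta^2$ of the given point of $\mathcal M_j$. □

## 8. Intersections of the SFS with rays.

*Proof of Theorem 2.3.* *The upper bound.* Let $\eta>0$ be a small constant. If $n\ge Cs^{3/2}$ with $C$ large, then by Theorem 4.2 every feasible column is a positive multiple of some $Yb$ with
$$|b|=1,\qquad|b|_1\le\eta\sqrt s.\tag{8.1}$$
The point $\alpha(Yb)$ has the direction of $\Lambda b$, where $\Lambda=n^{-1/2}V_2^TY$. Lemma 3.1 gives
$$|\Lambda b|\asymp\min_{\lambda\in\mathbb R}\|b-\lambda\pi\|.$$
The choice $\lambda=\mathbf 1^Tb/\mathbf 1^T\pi$ shows that $\Lambda$ has operator norm at most $C$. Under (8.1) we have $|b^T\pi|\le C\eta|\pi|$. Hence $|\Lambda b|\ge c_4$, with $c_4$ independent of small $\eta$.

Let $\Psi(\theta)$ be the supremum of $\theta^T\Lambda b$ over (8.1). If the ray $\mathbb R_+\theta$ meets $\mathcal M$, then $\Psi(\theta)\ge c_4$. The function $\Psi$ is $C$-Lipschitz. For uniform $\theta$, the coordinates of $\Lambda^T\theta$ have fourth moments at most $C/s^2$. Hölder's inequality and $|b|_{4/3}\le(|b|_1|b|)^{1/2}$ give
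$$\mathbb E\Psi\le(\eta\sqrt s)^{1/2}\,\mathbb E|\Lambda^T\theta|_4\le C\sqrt\eta\le c_4/2.$$
Concentration on the sphere yields $\vartheta\le e^{-cs}$.

*The lower bound.* Take $(X^\circ,Y^\circ)$ from Theorem 5.3 with $1\notin J$, and put $\ell=\sqrt{\log s}$. By the third claim of that theorem and Lemma 3.1, $|Y^\circ b|\asymp\sqrt n\|b\|$ for all $b$. Also $\sqrt n\,v=Y^\circ\pi^\circ$ with $|\pi^\circ|\le C/\sqrt s$.

For a direction $\theta$ define $b_0$ by $\sqrt n\,V_2\theta=Y^\circ b_0$, so that $\|b_0\|\asymp1$. Let $a_0$ be the orthogonal projection of $b_0$ onto $\{a:a(1)=0,\ \mathbf 1^Ta=0\}$.

The coordinates of $b_0$ and their sum are linear functionals of $\theta$ of norm at most $C$. The entries of $X^\circ a_0$ and $Y^\circ b_0$ are linear functionals of norm at most $C\sqrt s$. There are $O(s^{3/2})$ functionals in all. Outside a set of directions of measure $1/s$ we therefore have
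$$|b_0|_\infty+|\mathbf 1^Tb_0|\le C\ell/\sqrt s,\qquad|X^\circ a_0|_\infty+|Y^\circ b_0|_\infty\le C\ell.$$
In particular $|a_0|\asymp1$. For a large constant $C_4$ put
$$b=b_0+C_4\ell\,\pi^\circ,\qquad\tilde a=a_0+C_4\ell\,u,\qquad a=\tilde a/(\tilde a^Tb).$$
Here $\tilde a^Tb=|a_0|^2+O(\ell^2/\sqrt s)\asymp1$. By (5.7) and Lemma 3.1, the entries of $X^\circ a$ and $Y^\circ b$ lie in $[0,C\ell]$. Moreover,
$$a(1)=0,\qquad a^Tb=1,\qquad|a|+|b|\le C,\qquad|a|_\infty+|b|_\infty\le C\ell/\sqrt s.$$

Define
$$P=I+\frac{(e_1-a)(b-e_1)^T}{1-b(1)},\qquad Q=I+(b-e_1)(e_1-a)^T.$$
Since $(e_1-a)^T(b-e_1)=b(1)-2$, we have $P^TQ=I$. Also $Pe_1=a$ and $Qe_1=b$. So $(X^\circ P,Y^\circ Q)$ is a factorization of $D$ whose first columns are nonnegative.

For $j\ge2$, its $j$th columns differ entrywise from those of $(X^\circ,Y^\circ)$ by at most
$$d(j)=C\ell\,(|a(j)|+|b(j)|)=o(1),\qquad\text{where }\sum_{j\ge2}d(j)\le C\ell\sqrt s.$$
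The available margin is $m|F|\ge csn^{-1/3}$. If $n\le c(s/\log s)^{3/2}$ with $c$ small, Lemma 5.4 applies to the columns $2,\dots,s$ with $\mu=m$. It yields an NMF whose right factor has the first column
$$Y^\circ b=\sqrt n\,(V_2\theta+C_4\ell\,v).$$
Hence $\theta/(C_4\ell)\in\mathcal M$. □

## 9. Conclusion.

For the random model of Sec. 2, the ring and the isolated subsets seen in rank three are the two ends of a sequence of three regimes. For $n\le c(s/\log s)^{3/2}$ the SFS surrounds the origin in almost all directions. For $Cs^{3/2}\le n\le cs^2$ it still joins all true columns, but a uniformly random ray almost never finds it. For $n\ge Cs^2$ it consists of $s$ subsets of diameter $\Theta(s^2/n)$, which linear programming approximates from any one factorization. These subsets are wider than the average column error of every individual factorization by a factor of at least $cs$.

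We have not proved that the whole SFS is connected for $n\le cs^2$, and a factor $(\log s)^{3/2}$ remains between the two bounds of Theorem 2.3. The proofs also rely on independent entries, so they do not cover smooth spectra and concentration profiles.
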